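\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\IF}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\vps}{\varepsilon}
\newcommand{\osc}{\operatorname{osc}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Comment}[section]
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\begin{document}
\title{Uniform Bahadur Representation in Time and Space\\ up to the Root-$n$ Sparsity Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study de-biased $Z$-estimators of many coefficients in a system of high-dimensional regressions with temporal and cross-sectional dependence. The score may be discontinuous, and the nuisance parameters are estimated on the full sample. Chernozhukov, H\"ardle, Huang and Wang (2021) proved a uniform Bahadur representation for this problem. For the median score it restricts the sparsity to $s=o(n^{1/3})$, and to less when the dependence decays slowly. We prove the representation for any summable functional dependence. Under light tails the remainder is $(s/n)^{1/4}+s/\sqrt n$ up to logarithmic factors, so the optimal threshold $\sqrt n$ is reached without sample splitting. Under polynomial tails every $s\le n^v$ with $v<1/2$ is admissible once enough moments exist. The gain comes from a stability property of the nuisance estimator. We verify this property for LASSO and show that it cannot be omitted. The main tool is a moment inequality on the discrete cube, derived from a determinant identity.

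\medskip
\noindent{\em JEL classification}: C12, C22, C55\\
\noindent{\em Keywords}: LASSO, time series, simultaneous inference, $Z$-estimation, Bahadur representation, algorithmic stability
\end{abstract}

\section{Introduction}

Networks of financial returns, firms or genes are often estimated by running one sparse regression for each node. Statements about the edges then call for confidence intervals that hold jointly over many coefficients, and the data are usually serially dependent. Chernozhukov, H\"ardle, Huang and Wang (2021), henceforth CHHW, developed such inference under the functional dependence measure of Wu (2005). Their central result (Theorem 5.4; we use the arXiv numbering) is a uniform Bahadur representation for $Z$-estimators with orthogonal scores. It covers the discontinuous score of least absolute deviation (LAD) regression.

A basic question is how many nonzero nuisance coefficients such a representation can tolerate. Let $s$ be their number and $\rho_n$ the error of the nuisance estimator, which is about $\sqrt{s/n}$ for LASSO. Apart from logarithms and moment factors, condition (C8) of CHHW requires for the LAD score that
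\begin{equation}\label{old}
s^{1/2}\rho_n^{1/2}+s^{3/2}\max(n^{1/q-1/2},n^{-\varsigma})+n^{1/2}\rho_n^2\to0 .
\end{equation}
Here $q$ is the number of moments and $\varsigma>0$ is the decay exponent of the dependence. This forces $s=o(n^{\min(1,2\varsigma)/3})$. Their variant for exponential moments forces $s=o(n^{1/5})$ or less. The first term of \eqref{old} is already present for independent data, where Belloni, Chernozhukov and Kato (2015) also need $s^3=o(n)$.

We make three contributions. First, we replace the left side of \eqref{old} by
\[
\rho_n^{1/2}+n^{1/2}\rho_n^2 ,
\]
again apart from logarithms and moment factors, and we assume no rate of decay beyond summability. The result applies to general scores and to nuisance estimators that move little when one innovation is resampled. Second, we show that LASSO has this stability property, also with a data-driven penalty level. The LAD algorithm of CHHW, run with LASSO, is therefore valid for $s$ almost as large as $\sqrt n$. Third, we show that without stability the representation can fail as soon as $s^3/n\to\infty$, even for independent Gaussian data.

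In the literature, the threshold $\sqrt n$ is classical for the least squares score, where the remainder has a closed form (Zhang and Zhang, 2014; van de Geer et al., 2014). Adamek, Smeekes and Wilms (2023) extend that approach to time series. For general scores the threshold can be reached by cross-fitting (Chernozhukov et al., 2018). This changes the estimator, and its time series version in Semenova et al.\ (2023) rests on a coupling for mixing processes. Luo and Zhou (2026) treat non-smooth sieve $M$-regression under functional dependence. In the quantile case their remainder is negligible when the cube of the dimension is of smaller order than $n$, up to logarithms.

The idea of using stability in place of sample splitting is taken from Chen, Syrgkanis and Austern (2022). Cao and Leung (2025) extend it to $\beta$-mixing data. Both papers consider a target of fixed dimension, and both ask that resampling change the score by $o(n^{-1/2})$ in $L^2$. That condition is too strong for a score with a jump, because a shift of order $1/n$ in its argument already produces a change of order $n^{-1/2}$. The high moment bounds of Feldman and Vondr\'ak (2019), Bousquet, Klochkov and Zhivotovskiy (2020) and Nguyen-Cung and Nguyen (2026) require each summand to change by a uniformly small amount. Our Lemma \ref{cube} requires only that the changes have a small sum, and it lets each summand depend strongly on the recent past. We reach the cube by the usual two-copy randomization, as do Nguyen-Cung and Nguyen, and combine it with a tangent sequence (de la Pe\~na and Gin\'e, 1999). The identity behind the lemma is of the kind used in Lagrange inversion (Good, 1960); see Privault (2012) for other moment identities for anticipating integrals.

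We write $|x|_r$ for the $\ell_r$ norm, $|x|_0$ for the number of nonzero entries, and $|x|_\infty$ for the largest absolute entry of a vector or matrix. Further, $\|U\|_q=(\E|U|^q)^{1/q}$ and $\E_nU_t=n^{-1}\sum_{t=1}^nU_t$. The constants $0<c_0\le1\le C_0$, $c>1$ and the integer $d$ are fixed. Constants denoted by $C,C_1,C_2$ or hidden in $\lesssim$ depend only on them. Everything else may depend on $n$.

Section \ref{model} introduces the model and Section \ref{inf} the estimators. Section \ref{main} states the results. The proofs are in the supplementary material.

\section{The System Model}\label{model}

For $j=1,\ldots,J$ and $t=1,\ldots,n$ we observe
\[
Y_{j,t}=X_{j,t}^\top\beta_j^0+\vps_{j,t},\qquad \E(X_{j,t}\vps_{j,t})=0,\qquad X_{j,t}\in\R^K .
\]
The targets are $\beta^0_{jk}$ for $(j,k)$ in a set $G$. Each target has an auxiliary regression
\[
X_{jk,t}=X_{j(-k),t}^\top\gamma^0_{j(-k)}+v_{jk,t},\qquad \E(X_{j(-k),t}v_{jk,t})=0 .
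\]
Put $a_n=\max(JK,n,e)$ and $g_n=\{\log(e|G|)\}^{1/2}$.

Let $(\xi_t)_{t\in\mathbb Z}$ be i.i.d.\ innovations, common to all equations, and let $\F_t=\sigma(\xi_u:u\le t)$. A process is \emph{causal} if $U_t=U(\xi_t,\xi_{t-1},\ldots)$ for a measurable function $U$. A superscript $(u)$ means that $\xi_u$ is replaced by an independent copy. Define
\[
\delta_q(U,l)=\|U_l-U_l^{(0)}\|_q,\qquad \|U\|_{q,*}=\|U_0\|_q+\sum_{l\ge0}\delta_q(U,l).
\]
CHHW use the norm $\|U\|_{q,\varsigma}=\sup_{m\ge0}(m+1)^\varsigma\sum_{l\ge m}\delta_q(U,l)$. For every $\varsigma>0$ we have $\|U\|_{q,*}\le|\E U_0|+2\|U\|_{q,\varsigma}$.

\section{Valid Inference on the Coefficients}\label{inf}

By LASSO of $y_t$ on $x_t$ we mean a minimizer of $\frac12\E_n(y_t-x_t^\top\vartheta)^2+\lambda\sum_l\Psi_l|\vartheta_l|$. The following is Algorithm 2 of CHHW, with a specific search interval. Every step uses the full sample.

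\medskip
\noindent\textit{Algorithm}: LAD-based inference
\begin{itemize}
\item[S1] Run LASSO of $Y_{j,t}$ on $X_{j,t}$ to obtain $\hat\beta_j^{[1]}$.
\item[S2] Run LASSO of $X_{jk,t}$ on $X_{j(-k),t}$ to obtain $\hat\gamma_{j(-k)}$.
\item[S3] With $\varphi(y)=1/2-\IF(y\le0)$, let $\hat\beta_{jk}$ minimize over $\beta\in[\hat\beta_{jk}^{[1]}\pm2n^{-1/4}]$ the quantity
\[
\big|\E_n\big\{\varphi(Y_{j,t}-X_{jk,t}\beta-X_{j(-k),t}^\top\hat\beta^{[1]}_{j(-k)})(X_{jk,t}-X_{j(-k),t}^\top\hat\gamma_{j(-k)})\big\}\big| .
\]
\end{itemize}

We treat this as one case of a general $Z$-estimation problem. All the objects below carry an index $(j,k)\in G$, which we usually omit. Let $\theta$ be the nuisance vector, with true value $\theta^0$ and estimator $\hat\theta$. Stack $\beta-\beta^0$ and $\theta-\theta^0$ into a vector $\eta$ of length at most $dK$. The score is
\[
\psi_t(\beta,\theta)=\psi(W_t+A_t\eta),\qquad \psi_t^0=\psi(W_t),
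\]
where $\psi:\R^d\to\R$ is measurable, and the vector $W_t$ and the matrix $A_t$ are causal. Given a random interval $\hat{\mathcal B}$ and a tolerance $\tau_n\ge0$, the estimator is any $\hat\beta\in\hat{\mathcal B}$ with
\begin{equation}\label{Z}
|\E_n\psi_t(\hat\beta,\hat\theta)|\le\inf_{\beta\in\hat{\mathcal B}}|\E_n\psi_t(\beta,\hat\theta)|+n^{-1/2}\tau_n .
\end{equation}
The algorithm corresponds to $\theta=(\beta_{j(-k)},\gamma_{j(-k)})$, $\tau_n=0$ and
\begin{equation}\label{lad}
\psi(w)=\varphi(w_1)w_2,\quad W_t=\begin{pmatrix}\vps_{j,t}\\ v_{jk,t}\end{pmatrix},\quad
A_t=-\begin{pmatrix}X_{jk,t}&X_{j(-k),t}^\top&0\\0&0&X_{j(-k),t}^\top\end{pmatrix}.
\end{equation}
Other choices of $\varphi$ give the least squares, Huber and quantile scores.

For joint confidence intervals, split the sample into blocks $I_1,I_2,\ldots$ of length at most $b_n$. Draw independent standard normal multipliers $\zeta_i$, one for each block and shared by all equations. Let $\hat c(1-\alpha)$ be the conditional $(1-\alpha)$ quantile of
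\begin{equation}\label{boot}
\hat{\mathcal T}^*=\max_G\Big|n^{-1/2}\sum_i\zeta_i\sum_{t\in I_i}\psi_t(\hat\beta,\hat\theta)\Big| .
\end{equation}
With $\hat\phi=n^{1/4}\E_n\{\psi_t(\hat\beta+n^{-1/4},\hat\theta)-\psi_t(\hat\beta,\hat\theta)\}$, set
\[
\mathrm{CI}_{jk}(\alpha)=\big[\hat\beta_{jk}\pm n^{-1/2}\hat c(1-\alpha)/|\hat\phi_{jk}|\big].
\]

\section{Main Theorems}\label{main}

\subsection{Uniform Bahadur Representation}

Let $\G_t=\F_{t-1}\vee\sigma(A_t)$ and $\bar\psi_t(x)=\E\{\psi(W_t+x)\mid\G_t\}$. Conditional expectations are taken under a regular conditional law. Put
\[
\osc(w,r)=\sup\{|\psi(w')-\psi(w'')|:\ |w'-w|_\infty<r,\ |w''-w|_\infty<r\}.
\]
Let $s,N\ge1$ be integers, let $M\ge1$ and $\rho_n\ge\sqrt{s/n}$, and let $q\le16\log a_n$ be a positive multiple of $8$. The following conditions are imposed for all $(j,k)\in G$.

\begin{itemize}
\item[(B1)] Score: $|\psi(w)|\le C_0(1+|w|_\infty^2)$. There are $\G_t$-measurable causal processes $L_t\ge1$ and $\dot\psi_t\in\R^d$ such that almost surely, for all $x\in\R^d$ and $r>0$,
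\begin{align*}
\E\{\osc(W_t+x,r)\mid\G_t\}&\le C_0r(L_t+|x|_\infty+r),\\
|\bar\psi_t(x)-\bar\psi_t(0)-\dot\psi_t^\top x|&\le C_0L_t|x|_2^2 .
\end{align*}
\item[(B2)] Moments and dependence: $\|L_t\|_q\le C_0M$, and $\|U\|_{q,*}\le C_0M$ for each entry $U_t$ of $W_t$, $A_t$ and $\dot\psi_t$.
\item[(B3)] Orthogonality and design: $\E(\dot\psi_t^\top A_t)=(\phi,0,\ldots,0)$ with $|\phi|\ge c_0$, and $\E|A_t\eta|_2^2\le C_0|\eta|_2^2$ whenever $|\eta|_0\le2s$.
\item[(B4)] Nuisance estimator: there is a list of at most $N$ random vectors $\tilde\theta$, each $\F_n$-measurable with $|\tilde\theta-\theta^0|_0\le s$, $|\tilde\theta-\theta^0|_2\le\rho_n$ and
\begin{equation}\label{stab}
\max_{1\le u\le n}\big\||\tilde\theta-\tilde\theta^{(u)}|_1\big\|_{q/2}\le C_0M^2K^{2/q}s/n .
\end{equation}
With probability $1-o(1)$, simultaneously over $G$, $|\hat\theta-\tilde\theta|_1\le s/n$ for some member of the list.
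\item[(B5)] Localization: $\max_G|\E_n\psi^0_t|=O_\P(\rho_n)$. With probability $1-o(1)$, simultaneously over $G$, $[\beta^0\pm n^{-1/4}]\subset\hat{\mathcal B}\subset[\beta^0\pm3n^{-1/4}]$.
\end{itemize}
The list in (B4) is a device for handling tuning parameters, and its members need not be computable. Define
\[
B_n=q^3M^4(n^2K|G|N)^{4/q}\log a_n,\qquad \Delta_n=B_n(\rho_n^{1/2}+n^{1/2}\rho_n^2)+\tau_n .
\]

\begin{theorem}[Uniform Bahadur Representation]\label{bahadur}
Assume (B1)--(B5) and $\Delta_n\to0$. Then
\begin{equation}\label{rep}
\max_{(j,k)\in G}\Big|n^{1/2}\phi_{jk}(\hat\beta_{jk}-\beta^0_{jk})+n^{-1/2}\sum_{t=1}^n\psi^0_{jk,t}\Big|=O_\P(\Delta_n).
\end{equation}
Moreover, put $\hat f_t(\beta)=\psi_t(\beta,\hat\theta)-\psi^0_t$ and $\varrho=|\beta-\beta^0|+\rho_n$. Then
\begin{equation}\label{expand}
\max_G\sup_{|\beta-\beta^0|\le1/2}
\frac{|\E_n\hat f_t(\beta)-\phi(\beta-\beta^0)|+\{n^{-1}\E_n\hat f_t(\beta)^2\}^{1/2}}{\sqrt{\varrho/n}+\varrho^2}=O_\P(B_n).
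\end{equation}
\end{theorem}

\begin{remark}[Comparison of the conditions]
Suppose that $\Delta_n=o(g_n^{-1})$ and that the variances of $n^{-1/2}\sum_t\psi_t^0$ are bounded away from zero. Then \eqref{rep}, after standardization, is the conclusion of Theorem 5.4 in CHHW. Their condition (C9) bounds dependence norms of the derivatives of the conditional score, maximized over nets of the parameter space. Condition (B2) involves only single coordinates at the true value. On the other hand, (B1) takes the supremum inside the expectation, as in Chen, Linton and Van Keilegom (2003), and \eqref{stab} has no counterpart in CHHW. We now verify both for the algorithm.
\end{remark}

\subsection{LASSO as the First Stage}

\begin{itemize}
\item[(A1)] The covariates, $\vps_{j,t}$ and $v_{jk,t}$ are causal with $\|\cdot\|_{q,*}\le M$. The eigenvalues of $\E(X_{j,t}X_{j,t}^\top)$ lie in $[c_0,C_0]$. The vectors $\beta_j^0$ and $\gamma^0_{j(-k)}$ have at most $s_0$ nonzero entries, where $s_0\ge1$.
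\item[(A2)] The loadings $\Psi_l$ are non-random and lie in $[c_0,C_0]$. The penalty levels $\lambda>0$ may depend on the data in any way. With probability $1-o(1)$, every regression in S1 and S2, with regressors $x_t$ and error $u_t$, satisfies
\[
c\max_l|\E_n(x_{l,t}u_t)|/\Psi_l\le\lambda\le\bar\lambda_n .
\]
Here $\bar\lambda_n$ is non-random and $\bar\lambda_n\ge\lambda_n^*=M^2(K|G|)^{2/q}\sqrt{q/n}$.
\item[(A3)] The distribution function $F_t$ of $\vps_{j,t}$ given $\F_{t-1}$ and $X_{j,t}$ has two derivatives $\dot F_t$ and $\ddot F_t$, both bounded by $C_0$. The processes $F_t(0)$ and $\dot F_t(0)v_{jk,t}$ have $\|\cdot\|_{q,*}\le C_0M$, and
\[
\E[\{\tfrac12-F_t(0)\}X_{j,t}]=0,\quad \E\{\dot F_t(0)v_{jk,t}X_{j(-k),t}\}=0,\quad \E\{\dot F_t(0)v_{jk,t}^2\}\ge c_0 .
\]
\end{itemize}
The last display holds if $\vps_{j,t}$ is independent of $X_{j,t}$, with median zero and a density at zero that is bounded below. The errors may be serially dependent.

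\begin{example}[Vector autoregression]
Let $Y_t=\mathbf AY_{t-1}+\vps_t$ and $X_{j,t}=Y_{t-1}$, where the $\vps_t$ are i.i.d.\ and centered. Suppose that the maximal absolute row sums of $\mathbf A^l$ have a bounded sum over $l$, and that the norms $|\gamma^0_{j(-k)}|_1$ are bounded. Then $M$ can be taken proportional to $1+\max_j\|\vps_{j,t}\|_q$. The function $F_t$ is non-random, so (A3) concerns only the marginal laws of the errors.
\end{example}

\begin{theorem}[Stability of LASSO]\label{lasso}
Assume (A1), (A2) and $K^{2/q}s_0\bar\lambda_n\to0$. Then $\hat\theta=(\hat\beta^{[1]}_{j(-k)},\hat\gamma_{j(-k)})$ satisfies (B4) with $s=C_2s_0$, $\rho_n=C_2\sqrt{s_0}\,\bar\lambda_n$ and $N=n^2$. If the penalty levels are non-random, one can take $N=1$.
\end{theorem}

\begin{corollary}[LAD-Based Inference]\label{ladcor}
Assume (A1)--(A3), and define $\Delta_n$ with the values in Theorem \ref{lasso}. If $\Delta_n\to0$, the algorithm satisfies (B1)--(B5), possibly with a larger $C_0$. Hence it satisfies \eqref{rep} and \eqref{expand}.
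\end{corollary}

\begin{remark}[Admissible growth rates]
By Lemma \ref{moment} below, the maximum over all regressions of the lower bound in (A2) has $L^{q/2}$ norm $\lesssim\lambda_n^*$. Markov's inequality then verifies (A2) for the two penalties used here.

(i) Suppose that $M=O(q^\nu)$ for $q=8\lceil\log a_n\rceil$. In the example, $\nu=1/2$ for sub-Gaussian and $\nu=1$ for sub-exponential errors. With the penalty $C\lambda_n^*$, or any penalty satisfying (A2) with $\bar\lambda_n=C\lambda_n^*$,
\[
\Delta_n=O\big[(\log a_n)^{5+8\nu}\{(s_0/n)^{1/4}+s_0/\sqrt n\}\big].
\]
So $s_0$ may be as large as $\sqrt n$ divided by a power of $\log a_n$, whatever the decay of the dependence.

(ii) Let $q$ and $M$ be fixed, $a_n\le n^\kappa$ and $s_0\le n^v$, and use the penalty $\lambda_n^*\log n$. Up to logarithms, $\Delta_n$ is at most $n^{18\kappa/q-(1-v)/4}+n^{24\kappa/q+v-1/2}$. Every $v<1/2$ is therefore admissible once $q>72\kappa/(1-2v)$. In contrast, \eqref{old} forces $v<\min(1,2\varsigma)/3$ for every $q$.
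\end{remark}

\begin{remark}[Scope]
The powers of $q$ and $\log a_n$, and the required number of moments, are not optimized. When $q$ is small, or $\log a_n$ is a sizeable power of $n$, the conditions of CHHW can hold while ours fail. We do not verify (B4) for post-LASSO or for estimated loadings.
\end{remark}

\subsection{Simultaneous Inference}

Let $\mathcal T=\max_G|n^{-1/2}\sum_t\psi^0_t|$, and let $\mathcal T^*$ be \eqref{boot} computed from the true scores $\psi^0_t$.
\begin{itemize}
\item[(B6)] There is a centered Gaussian vector $\mathcal Z\in\R^{G}$, with variances in $[c_0,C_0]$, such that the Kolmogorov distance from the law of $|\mathcal Z|_\infty$ is $o(1)$ for $\mathcal T$, and $o_\P(1)$ for $\mathcal T^*$ given the data.
\end{itemize}
This condition involves neither $s$ nor the nuisance estimator. Sufficient conditions are given by Zhang and Wu (2017) and in Section 5 of CHHW. Those conditions do require a rate of decay.

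\begin{corollary}[Validity of the Multiplier Bootstrap]\label{ci}
Under (B1)--(B6) and $g_n^2b_n^{1/2}\Delta_n\to0$,
\[
\sup_{\alpha\in(0,1)}\big|\P\{\beta^0_{jk}\in\mathrm{CI}_{jk}(\alpha)\text{ for all }(j,k)\in G\}-(1-\alpha)\big|\to0 .
\]
\end{corollary}

\subsection{Sharpness}

Consider one equation with $K=s+1$ and $Y_t=\vps_t$, where the vectors $(\vps_t,X_t)$ are i.i.d.\ standard normal. The target is the first coefficient and the score is \eqref{lad}. Thus $\beta^0=0$ and $\theta^0=0$. Take $\hat{\mathcal B}=[-n^{-1/4},n^{-1/4}]$ and $\tau_n\to0$.

\begin{theorem}[Stability Cannot Be Omitted]\label{lower}
Let $s^3/n\to\infty$ and $s^2/n\to0$. There is an estimator with $|\hat\theta-\theta^0|_0\le s$ and $|\hat\theta-\theta^0|_2\le\sqrt{s/n}$ for which $\P(\hat\beta>\beta^0)\to1$. In particular, the left side of \eqref{rep} is not $o_\P(1)$.
\end{theorem}

\begin{remark}[Optimality of the rates]
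In the same model, let both halves of $\hat\theta$ equal the non-random vector $(\rho,0,\ldots,0)$, where $0<\rho\le1$. Then $\hat f_t(0)$ has mean $\rho^2\{2\pi(1+\rho^2)\}^{-1/2}$ and second moment $\pi^{-1}\arctan\rho+\rho^2/4$. Hence $\|\E_n\hat f_t(0)\|_2$ is of exact order $\sqrt{\rho/n}+\rho^2$, which matches the denominator of \eqref{expand}. Reusing the sample therefore costs at most the factor $B_n$. Also, for independent Gaussian data with unknown design covariance and $K\ge s^3$, no method attains the root-$n$ rate uniformly once $s\log K/\sqrt n\to\infty$ (Cai and Guo, 2017; Javanmard and Montanari, 2018).
\end{remark}

\bigskip
\centerline{\Large\bf Supplementary Material}
\appendix
\section{Detailed Proofs}

\subsection{Some Useful Lemmas}

\begin{lemma}[Rio, 2009; Wu, 2005]\label{moment}
Let $r\ge2$. Martingale differences $m_t$ satisfy $\|\sum_tm_t\|_r^2\le(r-1)\sum_t\|m_t\|_r^2$. Causal processes satisfy
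\[
\|\E_nU_t-\E U_0\|_r\le\sqrt{r/n}\,\|U\|_{r,*},\qquad \|UV\|_{r,*}\le\|U\|_{2r,*}\|V\|_{2r,*}.
\]
\end{lemma}
The first bound is Theorem 2.1 of Rio (2009). The second follows by applying it, for each $l\ge0$, to $\E(U_t\mid\F_{t-l})-\E(U_t\mid\F_{t-l-1})$, whose $L^r$ norm is at most $\delta_r(U,l)$. The third follows from H\"older's inequality.

For the next two lemmas, let $h:\{-1,1\}^n\to\R^n$, and extend $h$ to the polynomial that is affine in each variable. For $D\subset\{1,\ldots,n\}$ put $J_D(x)=\det\{\partial_uh_t(x)\}_{t,u\in D}$, with $J_\emptyset=1$. Under $\E_D$ the coordinates of $x$ are independent. They are uniform on $[-1,1]$ for $t\in D$ and uniform on $\{-1,1\}$ otherwise. Let $\mathsf e_\ell$ be the elementary symmetric polynomial of degree $\ell$.

\begin{lemma}[Determinant identity]\label{identity}
For every integer $p\ge1$,
\[
\sum_{|D|\le p}(-1)^{|D|}\,\E_D\big[\mathsf e_{p-|D|}\{(x_th_t(x))_{t\notin D}\}\,J_D(x)\big]=0 .
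\]
\end{lemma}

\begin{proof}
After expanding $\mathsf e_{p-|D|}$, it suffices to show for each set $I$ of size $p$ that
\[
\sum_{D\subset I}(-1)^{|D|}\E_D\Big[J_D\prod_{t\in I\setminus D}x_th_t\Big]=0 .
\]
For a polynomial $F$ of one variable, $\frac12\{F(1)-F(-1)\}=\frac12\int_{-1}^1F'$. Apply this in each coordinate of $I\setminus D$. The left side becomes the $\E_I$-expectation of
\begin{equation}\label{null}
\sum_{D\subset I}(-1)^{|D|}\Big(\prod_{u\in I\setminus D}\partial_u\Big)\Big[J_D\prod_{t\in I\setminus D}h_t\Big].
\end{equation}
We show that \eqref{null} vanishes for all smooth $h$. By the Leibniz rule it is a linear combination of products $\prod_{t\in I}\partial^{\alpha_t}h_t$ with constant coefficients. Substitute $h_t=\exp(\sum_{u\in I}a_{tu}x_u)$. Distinct products then give distinct monomials in the matrix $a$, so it is enough to check these functions. With $a_{\cdot u}=\sum_{t\in I}a_{tu}$, the expression equals $\prod_{t\in I}h_t$ times
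\[
\sum_{D\subset I}(-1)^{|D|}\det(a_{tu})_{t,u\in D}\prod_{u\in I\setminus D}a_{\cdot u}=\det\{\operatorname{diag}(a_{\cdot u})-a\}.
\]
Every column of the last matrix sums to zero, so its determinant vanishes.
\end{proof}

A \emph{$D$-face} is a set of $2^{|D|}$ vertices of the cube that agree outside $D$.

\begin{lemma}[Moment inequality on the cube]\label{cube}
Let $p\ge2$ be even, and let $c_{tu}$, $0\le u<t\le n$, be nonnegative functions on the cube. Suppose that every $D$-face $Q$ with $1\le|D|\le p$ has a vertex $\sigma_Q$ such that, for all $t$,
\begin{equation}\label{face}
\max_Qh_t-\min_Qh_t\le\sum_{u\in D\cup\{0\},\,u<t}c_{tu}(\sigma_Q).
\end{equation}
Put $S(\sigma)=\sum_t\sigma_th_t(\sigma)$ and $\Lambda=\max_u\sum_{t>u}c_{tu}$. Then, for uniform $\sigma$,
\[
\|S\|_p\le2p^2\big\||h|_2\big\|_p+20p^3\|\Lambda\|_p .
\]
\end{lemma}

\begin{proof}
For a real vector $y$ let $R(y)=\max(|\sum_ty_t|,2p|y|_2)$. We use the cycle formula
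\[
\ell!\,\mathsf e_\ell(y)=\sum_{\pi}\operatorname{sgn}(\pi)\prod_{\text{cycles }\mathcal C\text{ of }\pi}\ \sum_ty_t^{|\mathcal C|},
\]
where $\pi$ runs over the permutations of $\ell$ points. At most $\ell^m$ permutations move exactly $m$ points, and $|\sum_ty_t^i|\le|y|_2^i$ for $i\ge2$. Hence, for $\ell\le p$,
\begin{equation}\label{esp}
\Big|\ell!\,\mathsf e_\ell(y)-\Big(\sum_ty_t\Big)^\ell\Big|\le R(y)^\ell\sum_{m\ge2}2^{-m}=\tfrac12R(y)^\ell .
\end{equation}
Put $\Upsilon=2p|h|_2+4p^2\Lambda$. By \eqref{esp}, $p!$ times the term $D=\emptyset$ in Lemma \ref{identity} is at least $\frac12(\E S^p-\E\Upsilon^p)$.

Now let $|D|=i\ge1$, and let $x$ lie in the convex hull of a $D$-face $Q$. Write $o_t$ for the right side of \eqref{face}, and evaluate $S$, $|h|_2$, $\Lambda$ and $\Upsilon$ at $\sigma_Q$. We have $\sum_to_t\le2p\Lambda$. Since $h_t$ is affine in each variable, $|h_t(x)-h_t(\sigma_Q)|\le o_t$, and $|\partial_uh_t(x)|\le o_t/2$ for $u\in D$. Thus $y=(x_th_t(x))_{t\notin D}$ satisfies
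\[
\Big|\sum_ty_t\Big|\le|S|+\sqrt p\,|h|_2+2p\Lambda,\qquad |y|_2\le|h|_2+2p\Lambda .
\]
It follows that $R(y)\le|S|+\Upsilon$. Therefore
\[
|\mathsf e_{p-i}(y)|\le\frac{3(|S|+\Upsilon)^{p-i}}{2(p-i)!},\qquad |J_D(x)|\le i!\,2^{-i}\prod_{t\in D}o_t .
\]
Under $\E_D$ the hull of each $D$-face has probability $2^{i-n}$, and distinct $D$-faces are disjoint. Bounding the sum over the vertices $\sigma_Q$ by the sum over all vertices gives
\[
|\E_D(\mathsf e_{p-i}J_D)|\le\frac{3\,i!}{2(p-i)!}\,\E\Big[(|S|+\Upsilon)^{p-i}\prod_{t\in D}\ \sum_{u\in D\cup\{0\},\,u<t}c_{tu}\Big].
\]
Sum the product over $D=\{t_1<\cdots<t_i\}$, beginning with $t_i$. This index occurs only in the last factor, whose sum is at most $i\Lambda$. By induction the total is at most $i!\Lambda^i$. Since $p!\,(i!)^2/(p-i)!\le p^{3i}$, Lemma \ref{identity} and H\"older's inequality yield
\[
\|S\|_p^p\le\|\Upsilon\|_p^p+3\sum_{i=1}^p(\|S\|_p+\|\Upsilon\|_p)^{p-i}(p^3\|\Lambda\|_p)^i .
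\]
Suppose that $\|S\|_p>\max(p\|\Upsilon\|_p,20p^3\|\Lambda\|_p)$. Then the right side is at most $(1/4+3e/19)\|S\|_p^p<\|S\|_p^p$, a contradiction. So $\|S\|_p$ is at most this maximum, and the claim follows.
\end{proof}

The first half of the next lemma follows Bickel, Ritov and Tsybakov (2009). The second half is the convexity argument of Bousquet and Elisseeff (2002), restricted to sparse directions.

\begin{lemma}[Perturbation of LASSO]\label{perturb}
Let $\Sigma$ have eigenvalues in $[c_0,C_0]$ and let $|\vartheta|_0\le s_0$. Call $(\Omega,z,\lambda)$ admissible if $\Omega$ is positive semidefinite, $|\Omega-\Sigma|_\infty\le\epsilon/s_0$, $\lambda>0$ and $|z|_\infty\le\lambda/c$. If the constant $\epsilon>0$ is small enough, then for each admissible triple the function
\[
x\mapsto\tfrac12x^\top\Omega x-z^\top x+\lambda|\vartheta+x|_1
\]
has a unique minimizer, and it satisfies $|x|_0\lesssim s_0$ and $|x|_2\lesssim\sqrt{s_0}\lambda$. The minimizers for two admissible triples satisfy
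\begin{equation}\label{lip}
|x-x'|_1\lesssim s_0\big(|z-z'|_\infty+s_0\lambda'|\Omega-\Omega'|_\infty+|\lambda-\lambda'|\big).
\end{equation}
\end{lemma}

\begin{proof}
The implied constants below do not depend on $\epsilon$. The function is coercive, so a minimizer $x$ exists. Let $T$ be the support of $\vartheta$. Comparison with the value at $0$ gives
\[
\tfrac12x^\top\Omega x\le\lambda\{(1+1/c)|x_T|_1-(1-1/c)|x_{T^c}|_1\}.
\]
Hence $|x|_1\lesssim\sqrt{s_0}|x|_2$. For small $\epsilon$ this implies $x^\top\Omega x\ge c_0|x|_2^2-\epsilon|x|_1^2/s_0\ge c_0|x|_2^2/2$. We obtain $|x|_2\lesssim\sqrt{s_0}\lambda$ and $|x|_1\lesssim s_0\lambda$.

The first-order condition is $\Omega x-z+\lambda\chi=0$, where $\chi$ is a subgradient of $|\cdot|_1$ at $\vartheta+x$. For small $\epsilon$, each $l$ in the support of $\vartheta+x$ therefore has
\[
|(\Sigma x)_l|\ge(1-1/c)\lambda-\epsilon|x|_1/s_0\ge(1-1/c)\lambda/2 .
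\]
Since $|\Sigma x|_2^2\lesssim s_0\lambda^2$, this gives $|x|_0\lesssim s_0$.

Finally let $y=x-x'$. Subtract the two first-order conditions and use $y^\top(\chi-\chi')\ge0$ to get
\[
y^\top\Omega y\le|y|_1\big(|z-z'|_\infty+|\Omega-\Omega'|_\infty|x'|_1+|\lambda-\lambda'|\big).
\]
As $|y|_0\lesssim s_0$, we have $|y|_1^2\lesssim s_0\,y^\top\Omega y$ for small $\epsilon$. This proves \eqref{lip} for any pair of minimizers, and hence also uniqueness.
\end{proof}

\subsection{Proofs of Section \ref{main}}

\begin{proof}[Proof of Theorem \ref{bahadur}]
Put $p=q/4$, which is even and at most $4\log a_n$. Take $n$ so large that $\Delta_n\le1/2$. Then $s\le n$ and $\sqrt s\rho_n\le\sqrt n\rho_n^2\le1/2$.

In Steps 1--4 we fix $(j,k)$, a member $\tilde\theta$ of the list, and $b\in n^{-1}\mathbb Z\cap[-1/2,1/2]$. Let $\tilde\eta=(b,\tilde\theta-\theta^0)$ and $\varrho=|b|+\rho_n$. Then
\[
|\tilde\eta|_0\le2s,\qquad |\tilde\eta|_1\le1,\qquad |\tilde\eta|_2\le\varrho,\qquad s\le n\varrho^2 .
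\]
Write $f_t(\eta)=\psi(W_t+A_t\eta)-\psi(W_t)$.

\underline{Step 1: Randomization.}
Let $\xi^+$ and $\xi^-$ be independent copies of the innovation sequence. Let $\sigma$ be uniform on $\{-1,1\}^n$ and independent of them, with $\sigma_t=1$ for other $t$. Put $\xi_t=\xi_t^{\sigma_t}$ and $\xi'_t=\xi_t^{-\sigma_t}$. For each fixed $\sigma$, the sequences $\xi$ and $\xi'$ are again independent copies. We generate the data from $\xi$.

For a causal process, let $U'_t$ and $U_t^\pm$ be obtained by replacing $\xi_t$ with $\xi'_t$ and $\xi_t^\pm$, keeping the earlier innovations. Define $f'_t$, $f_t^\pm$, $\bar\psi'_t$ and $\G'_t$ in the same way. Thus $(U_t,U'_t)=(U_t^{\sigma_t},U_t^{-\sigma_t})$. We shall use the following fact:
\begin{equation}\label{tangent}
\{\xi_u:u\ge t\}\cup\{\xi'_u:u\ne t\}\quad\text{is independent of}\quad\F_{t-1}\vee\sigma(\xi'_t).
\end{equation}
Consequently, adding any of these variables to $\G'_t$ does not change the conditional law of $W'_t$.

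Given $\xi^+$ and $\xi^-$, all our variables are functions on the cube. With $h_t=f_t^+(\tilde\eta)-f_t^-(\tilde\eta)$,
\[
S=\sum_t\sigma_th_t=\sum_t\{f_t(\tilde\eta)-f'_t(\tilde\eta)\}.
\]
Let $\nabla_u$ denote the change caused by flipping $\sigma_u$. Let $U_{i,t}$ run over the entries of $W_t$ and $A_t$. Then $\nabla_uU^\pm_{i,t}=0$ for $u\ge t$, and $\|\nabla_uU^\pm_{i,t}\|_q=\delta_q(U_i,t-u)$ for $u<t$. Put $w_i(l)=\delta_q(U_i,l)/(C_0M)$, so that $\sum_lw_i(l)\le1$.

Let $\Xi$ be the smallest number in $\{1,2,4,\ldots\}$ that bounds
\[
|U^\pm_{i,t}|,\qquad L_t^\pm,\qquad \{|\nabla_uU^\pm_{i,t}|/w_i(t-u)\}^{1/2}\ \ (u<t),\qquad (n|\nabla_u\tilde\eta|_1/s)^{1/2}
\]
for all $i$ and $1\le t,u\le n$, with $0/0=0$. The first two families have $\lesssim nK$ members of $L^q$ norm $\lesssim M$. The third has $\lesssim n^2K$ members of $L^{2q}$ norm $\lesssim M^{1/2}$. By \eqref{stab}, the fourth has $n$ members of $L^q$ norm $\lesssim MK^{1/q}$. Hence
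\begin{equation}\label{Xi}
\|\Xi\|_{4p}\lesssim\bar M:=M(nK)^{1/q}.
\end{equation}

\underline{Step 2: Oscillation on a face.}
For a set $T$ of at most $2s$ columns, let $w_T(l)$ be the sum of $w_i(l)$ over the entries of $W$ and the entries of $A$ in those columns. For $z\ge1$ and $0\le u<t$ put
\[
r_{tu}(z,T)=\min\big[2pz^3\{s/n+w_T(t-u)\},\,5z\big].
\]
These radii satisfy
\begin{equation}\label{radii}
r_{tu}(z,T)>2zs/n,\qquad \sum_{t>u}r_{tu}(z,T)\lesssim pz^3s .
\end{equation}
Write $r_{tu}$ for the value at $z=\Xi$ and $T=\operatorname{supp}(\tilde\eta)$, and define
\[
c_{tu}=\sum_{\pm}\big\{\osc(W_t^\pm+A_t^\pm\tilde\eta,r_{tu})+\osc(W_t^\pm,r_{tu})\big\}.
\]

Given a $D$-face $Q$ with $|D|\le p$, let $\sigma_Q$ be a vertex at which $\Xi$ is largest, and evaluate $\Xi$ and $T$ there. Any $\sigma\in Q$ is reached from $\sigma_Q$ within $Q$ by flipping each coordinate of $D$ at most once. The change in $A^\pm_t\tilde\eta$ is
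\[
A_t^\pm(\sigma)\{\tilde\eta(\sigma)-\tilde\eta(\sigma_Q)\}+\{A_t^\pm(\sigma)-A_t^\pm(\sigma_Q)\}\tilde\eta(\sigma_Q).
\]
It follows that $W_t^\pm+A_t^\pm\tilde\eta$ and $W_t^\pm$ each move, in $|\cdot|_\infty$, by at most
\[
p\,\Xi^3s/n+\Xi^2\sum_{u\in D,\,u<t}w_T(t-u).
\]
They also move by at most $4\Xi$, since they are bounded by $2\Xi$ on $Q$. So they move by less than the largest $r_{tu}(\sigma_Q)$ with $u\in D\cup\{0\}$ and $u<t$. This proves \eqref{face}. Apply Lemma \ref{cube} given $\xi^+$ and $\xi^-$, and integrate. We obtain
\begin{equation}\label{Sbound}
\|S\|_p\lesssim p^2\|V\|_p+p^3\|\Lambda\|_p,\qquad V^2=\sum_t\{f_t(\tilde\eta)^2+f'_t(\tilde\eta)^2\}.
\end{equation}

\underline{Step 3: Bounds for $\Lambda$ and $V$.}
Let $\mathcal N$ be the set of $\eta_0$ with entries in $(2n)^{-1}\mathbb Z$, $|\eta_0|_0\le2s$ and $|\eta_0|_1\le1$. For $z=2^m$, $m\ge0$, consider sums over $t$ of
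\[
o_t=\osc(W_t+x_t,r_t)\,\IF\{\max(|W_t|_\infty,|A_t|_\infty,L_t)\le z\}
\]
of two types:
\begin{itemize}
\item[(a)] $x_t=A_t\eta_0$ and $r_t=2r_{tu}(z,T)$, summed over $t>u$;
\item[(b)] $x_t=0$ and $r_t=|A_t\eta_0|_\infty+2zs/n$, summed over all $t$.
\end{itemize}
Here $\eta_0\in\mathcal N$, $T$ and $u$ are non-random. We include the primed versions as well. For each $m$ there are at most $a_n^{Cs}$ such sums.

The variables $x_t$ and $r_t$ are $\G_t$-measurable. If $|A_t|_\infty\le z$, then $|x_t|_\infty\le z$ and $r_t\le10z$. By (B1), $0\le o_t\le C_1z^2$ and $\E(o_t\mid\G_t)\le C_1zr_t$. Since $e^y\le1+2y$ on $[0,1]$, successive conditioning gives
\[
\E\exp\Big\{\sum_t(o_t-2C_1zr_t)/(C_1z^2)\Big\}\le1 .
\]
By \eqref{tangent} the same holds for the primed sums. Markov's inequality and a union bound now provide a variable $Z\ge0$, with $\P(Z>y)\le e^{-y}$, such that for all $m$ and all these sums
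\begin{equation}\label{count}
\sum_to_t\lesssim z\sum_tr_t+z^2(s\log a_n+m+Z).
\end{equation}

Take $z=\Xi$, so that all indicators equal one, and $T=\operatorname{supp}(\tilde\eta)$. Round $\tilde\eta$ towards zero to a point $\eta_0\in\mathcal N$. Then $|A_t(\tilde\eta-\eta_0)|_\infty\le\Xi s/n$, and hence
\[
\osc(W_t+A_t\tilde\eta,r_{tu})\le\osc(W_t+A_t\eta_0,2r_{tu}),\qquad
|f_t(\tilde\eta)|\le\osc(W_t,|A_t\eta_0|_\infty+2\Xi s/n).
\]
Use \eqref{count} of type (a) at $\eta_0$ and at $0$, together with \eqref{radii}, and of type (b) at $\eta_0$. With $H=\Xi^4s\log a_n+\Xi^2Z$ this gives
\begin{equation}\label{Lambda}
\Lambda\lesssim H,\qquad \sum_t|f_t(\tilde\eta)|\lesssim\Xi\sum_t|A_t\tilde\eta|_\infty+H,
\end{equation}
and the second bound also holds with primes. By \eqref{Xi} and $\|Z\|_{2p}\lesssim p$, we have $\|H\|_p\lesssim\bar M^4s\log a_n$.

Let $\Gamma$ be the largest absolute entry of the centered sample means of $A_t^\top A_t$, $A_t'^\top A'_t$ and $\dot\psi_t'^\top A'_t$. The primed processes are causal in the pairs $(\xi_t,\xi'_t)$. They have the same marginal laws and dependence measures as the unprimed ones. Lemma \ref{moment} gives
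\begin{equation}\label{Gamma}
\|\Gamma\|_{2p}\lesssim M^2K^{4/q}\sqrt{q/n},\qquad\text{so that}\qquad s\|\Gamma\|_{2p}\lesssim B_n\sqrt n\rho_n^2\le1 .
\end{equation}
By (B3) and $|\tilde\eta|_1^2\le2s\varrho^2$,
\begin{equation}\label{pred}
\E_n\big(|A_t\tilde\eta|_2^2+|A'_t\tilde\eta|_2^2\big)\lesssim(1+s\Gamma)\varrho^2 .
\end{equation}
We have $|f_t(\tilde\eta)|+|f'_t(\tilde\eta)|\lesssim\Xi^2\le H$. So \eqref{Lambda}, \eqref{pred} and the Cauchy--Schwarz inequality give $V\lesssim\Xi^2(1+s\Gamma)\sqrt{n\varrho}+H$. By H\"older's inequality,
\begin{equation}\label{VL}
\|V\|_p+\|\Lambda\|_p\lesssim\bar M^4(\sqrt{n\varrho}+s\log a_n).
\end{equation}

\underline{Step 4: The conditional mean.}
Let $\mathcal H$ be generated by $\xi$ and $A'_1,\ldots,A'_n$. The vector $\tilde\eta$ is $\mathcal H$-measurable, so \eqref{tangent} gives
\[
\E(S\mid\mathcal H)=\sum_tf_t(\tilde\eta)-\sum_t\{\bar\psi'_t(A'_t\tilde\eta)-\bar\psi'_t(0)\}.
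\]
By (B1), (B3) and \eqref{pred}, the last sum differs from $n\phi b$ by at most a constant times
\[
n\Gamma\sqrt s\,\varrho+\Xi(1+s\Gamma)n\varrho^2 .
\]
By \eqref{Gamma} and $\sqrt{ns}\le n\varrho$, this has $L^p$ norm $\lesssim\sqrt q\,\bar M^4n\varrho^2$. Put
\[
\mathcal R=\Big|\sum_tf_t(\tilde\eta)-n\phi b\Big|+V+\Lambda .
\]
Jensen's inequality, \eqref{Sbound}, \eqref{VL} and $s\le n\varrho^2$ show that
\[
\|\mathcal R\|_p\lesssim q^3\bar M^4(\log a_n)(\sqrt{n\varrho}+n\varrho^2).
\]

\underline{Step 5: Proof of \eqref{expand}.}
There are at most $(n+1)|G|N$ choices of $(j,k)$, $\tilde\theta$ and $b$. Since $1/p=4/q$, the maximum of $\mathcal R/(\sqrt{n\varrho}+n\varrho^2)$ over all of them has $L^p$ norm $\lesssim B_n$.

Work on the event in (B4). Given $|\beta-\beta^0|\le1/2$, put $\eta=(\beta-\beta^0,\hat\theta-\theta^0)$. Round $\beta-\beta^0$ towards zero to a grid point $b$, and choose $\tilde\theta$ as in (B4). Then $|\eta-\tilde\eta|_1\le2s/n$, so $|A_t(\eta-\tilde\eta)|_\infty<r_{t0}$ by \eqref{radii}. Consequently,
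\[
\sum_t|f_t(\eta)-f_t(\tilde\eta)|\le\sum_tc_{t0}\le\Lambda .
\]
So $n$ times the numerator in \eqref{expand} is at most $2\mathcal R+|\phi|$. Rounding does not increase $\varrho$, and $|\phi|\lesssim M^2\le B_nn\varrho^2$. This proves \eqref{expand}.

\underline{Step 6: Proof of \eqref{rep}.}
All bounds in this step are uniform over $G$. Let $\beta^*=\beta^0-\phi^{-1}\E_n\psi_t^0$. By (B5), $|\beta^*-\beta^0|=O_\P(\rho_n)$. Since $\rho_n=o(n^{-1/4})$, we have $\beta^*\in\hat{\mathcal B}$ with probability $1-o(1)$. Applying \eqref{expand} at $\beta^*$ and then \eqref{Z} gives $\E_n\psi_t(\hat\beta,\hat\theta)=O_\P(n^{-1/2}\Delta_n)$. Now apply \eqref{expand} at $\hat\beta$. With $\hat\varrho=|\hat\beta-\beta^0|+\rho_n$,
\begin{equation}\label{last}
|\phi(\hat\beta-\beta^0)+\E_n\psi^0_t|\le O_\P(n^{-1/2}\Delta_n)+O_\P(B_n)\big(\sqrt{\hat\varrho/n}+\hat\varrho^2\big).
\end{equation}
With probability $1-o(1)$ we have $n^{-1/2}\le\hat\varrho\le4n^{-1/4}$. The last term is then $\hat\varrho\,O_\P(B_nn^{-1/4})$. This is $\hat\varrho\,o_\P(1)$, because $B_nn^{-1/4}\le B_n\rho_n^{1/2}\to0$. As $|\phi|\ge c_0$, it follows from \eqref{last} that $\hat\varrho=O_\P(\rho_n)$. Substituting this into \eqref{last} proves \eqref{rep}.
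\end{proof}

\begin{proof}[Proof of Theorem \ref{lasso}]
Fix one of the regressions. After rescaling the regressors we may take $\Psi_l=1$, which changes only the constants. Put $\Sigma=\E(x_tx_t^\top)$, $\hat\Sigma=\E_n(x_tx_t^\top)$ and $\hat z=\E_n(x_tu_t)$, and let $\vartheta$ be the true coefficient. The LASSO error minimizes the function in Lemma \ref{perturb} for the triple $(\hat\Sigma,\hat z,\lambda)$.

The map $\Pi_r(y)=y\min(1,r/|y|_\infty)$ is $2$-Lipschitz in $|\cdot|_\infty$. For non-random $\mu\in(0,2\bar\lambda_n]$, let $x(\mu)$ be the minimizer for
\[
\big(\Sigma+\Pi_{\epsilon/s_0}(\hat\Sigma-\Sigma),\ \Pi_{\mu/c}(\hat z),\ \mu\big).
\]
The matrix is a convex combination of $\Sigma$ and $\hat\Sigma$, so this triple is admissible for every sample. Thus $|x(\mu)|_0\lesssim s_0$ and $|x(\mu)|_2\lesssim\sqrt{s_0}\bar\lambda_n$ always hold.

By the product bound in Lemma \ref{moment}, resampling $\xi_u$ changes each entry of $\hat z$ and $\hat\Sigma$ by $\lesssim M^2/n$ in $L^{q/2}$. Hence \eqref{lip} gives, for large $n$,
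\[
\big\||x(\mu)-x(\mu)^{(u)}|_1\big\|_{q/2}\lesssim\frac{M^2s_0}{n}\big(K^{2/q}+s_0\bar\lambda_nK^{4/q}\big)\lesssim\frac{M^2K^{2/q}s_0}{n}.
\]

By Lemma \ref{moment}, the maximum of $s_0|\hat\Sigma-\Sigma|_\infty$ over all regressions is $O_\P(K^{2/q}s_0\lambda_n^*)=o_\P(1)$. Together with (A2), this shows that all the triples $(\hat\Sigma,\hat z,\lambda)$ are admissible with probability $1-o(1)$. On that event, round $\lambda$ up to $\mu\in n^{-1}\mathbb Z$. Both maps $\Pi$ then act as the identity. By \eqref{lip}, the LASSO error is within $Cs_0/n$ of $x(\mu)$ in $\ell_1$.

There are at most $n$ possible values of $\mu$. For the list, take all pairs of vectors $\vartheta+x(\mu)$ from S1 and S2, deleting coordinate $k$ from the first. For non-random penalties take only $\mu=\lambda$. This proves (B4) when the integer $C_2$ is large enough.
\end{proof}

\begin{proof}[Proof of Corollary \ref{ladcor}]
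Write $v_t=v_{jk,t}$, which is $\G_t$-measurable. For the score \eqref{lad},
\[
\osc(w,r)\le r+(|w_2|+r)\IF(|w_1|<r),\qquad \bar\psi_t(x)=\{\tfrac12-F_t(-x_1)\}(v_t+x_2).
\]
By (A3), condition (B1) holds with $L_t=1+|v_t|$ and $\dot\psi_t=(\dot F_t(0)v_t,\frac12-F_t(0))^\top$. Conditions (B2) and (B3) follow from (A1) and (A3), with $\phi=-\E\{\dot F_t(0)v_t^2\}$. Since $K^{2/q}s_0\bar\lambda_n\le B_n\sqrt n\,s_0\bar\lambda_n^2\to0$, Theorem \ref{lasso} gives (B4).

For (B5), decompose
\[
\psi^0_t=\{F_t(0)-\IF(\vps_{j,t}\le0)\}v_t+\{\tfrac12-F_t(0)\}v_t .
\]
The first term is a martingale difference. The second has mean zero, because $v_t$ is linear in $X_{j,t}$. Lemma \ref{moment} with $r=q/2$ gives $\max_G|\E_n\psi_t^0|=O_\P(\lambda_n^*)=O_\P(\rho_n)$. Finally, the preceding proof shows that $\max_G|\hat\beta^{[1]}_{jk}-\beta^0_{jk}|\lesssim\rho_n=o(n^{-1/4})$ with probability $1-o(1)$. So the interval in S3 satisfies (B5).
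\end{proof}

\begin{proof}[Proof of Corollary \ref{ci}]
Apply \eqref{expand} at $\hat\beta$ and at $\hat\beta+n^{-1/4}$. This gives
\[
\max_G|\hat\phi-\phi|=O_\P(B_nn^{-1/4})=O_\P(\Delta_n),\qquad \max_G\{\E_n\hat f_t(\hat\beta)^2\}^{1/2}=O_\P(\Delta_n).
\]
Let $\hat{\mathcal T}=\max_G\sqrt n|\hat\phi(\hat\beta-\beta^0)|$. By (B6), $\mathcal T=O_\P(g_n)$, so \eqref{rep} gives $\hat{\mathcal T}-\mathcal T=O_\P(g_n\Delta_n)$. By the Gaussian maximal inequality and Cauchy--Schwarz within blocks, the conditional mean of $|\hat{\mathcal T}^*-\mathcal T^*|$ is $O_\P(g_nb_n^{1/2}\Delta_n)$. Both errors are $o_\P(g_n^{-1})$.

Nazarov's inequality (Chernozhukov, Chetverikov and Kato, 2017, Lemma A.1) gives $\sup_y\P(y\le|\mathcal Z|_\infty\le y+r)\lesssim rg_n$ for $r>0$. Hence (B6) also holds for $\hat{\mathcal T}$ and $\hat{\mathcal T}^*$. Let $F_{\mathcal Z}$ be the distribution function of $|\mathcal Z|_\infty$, which is continuous. Then $F_{\mathcal Z}(\hat{\mathcal T})$ converges in law to the uniform distribution, and $F_{\mathcal Z}\{\hat c(1-\alpha)\}=1-\alpha+o_\P(1)$ uniformly in $\alpha$. The coverage event is $\{\hat{\mathcal T}\le\hat c(1-\alpha)\}$, so the claim follows.
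\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $\rho=\sqrt{s/n}$ and write $X_t=(v_t,x_t)$ with $x_t\in\R^s$. By a volume argument, the Euclidean ball of radius $\rho$ in $\R^s$ contains a set $\Theta$ of $2^s$ points at mutual distance at least $\rho/2$. Put
\[
S(\beta,\vartheta)=\sum_t\varphi(\vps_t-v_t\beta-x_t^\top\vartheta)v_t .
\]
Let $\hat\vartheta$ maximize $S(0,\vartheta)$ over $\Theta$, and take $\hat\theta=(\hat\vartheta,0)$.

Let $\Phi$ be the standard normal distribution function. For distinct $\vartheta,\vartheta'\in\Theta$, the probability that $\vps_t$ lies between $x_t^\top\vartheta$ and $x_t^\top\vartheta'$ is at least
\[
\Phi'(1)\,\E\big[|x_t^\top(\vartheta-\vartheta')|\,\IF\{\max(|x_t^\top\vartheta|,|x_t^\top\vartheta'|)\le1\}\big].
\]
This is at least $\rho/C$ for large $n$, because $\rho\to0$. Note that $n\rho/s\to\infty$. By Chernoff's bound and a union bound over $4^s$ pairs, with probability $1-o(1)$ every pair has at least $n\rho/(2C)$ such indices $t$.

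Condition on $(\vps_t,x_t)_{t\le n}$ in this event. The variables $S(0,\vartheta)$ are centered and jointly Gaussian with variance $n/4$, and their differences have variance at least $n\rho/(2C)$. By Sudakov's inequality, the mean of their maximum is at least a constant times $\sqrt{n\rho s}=\sqrt n\,(s^3/n)^{1/4}$. By the Gaussian Poincar\'e inequality, its variance is at most $n/4$. Hence $S(0,\hat\vartheta)/\sqrt n\to\infty$ in probability.

At $\beta=n^{-1/4}$, Gaussian integration by parts gives
\[
\E S(\beta,\vartheta)=-n\beta\,\E\Phi'(v_t\beta+x_t^\top\vartheta)\le-n^{3/4}/C .
\]
The summands are sub-Gaussian, so the largest deviation from the mean over $\Theta$ is $O_\P(\sqrt{ns})=o_\P(n^{3/4})$. Thus $S(n^{-1/4},\hat\vartheta)<0$ with probability $1-o(1)$.

The function $S(\cdot,\hat\vartheta)$ is nonincreasing, and almost surely its jumps are at most $\max_t|v_t|=o_\P(\sqrt n)$. It changes sign on $\hat{\mathcal B}$, so \eqref{Z} gives $S(\hat\beta,\hat\vartheta)=o_\P(\sqrt n)$. But $S(\beta,\hat\vartheta)\ge S(0,\hat\vartheta)$ for all $\beta\le0$. Hence $\P(\hat\beta>0)\to1$. A remainder $o_\P(1)$ in \eqref{rep} would instead give the limit $1/2$, by the central limit theorem.
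\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Adamek, R., Smeekes, S. and Wilms, I. (2023). Lasso inference for high-dimensional time series. \emph{J. Econometrics} 235, 1114--1143.
\item Belloni, A., Chernozhukov, V. and Kato, K. (2015). Uniform post-selection inference for least absolute deviation regression and other $Z$-estimation problems. \emph{Biometrika} 102, 77--94.
\item Bickel, P., Ritov, Y. and Tsybakov, A. (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.} 37, 1705--1732.
\item Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. \emph{J. Mach. Learn. Res.} 2, 499--526.
\item Bousquet, O., Klochkov, Y. and Zhivotovskiy, N. (2020). Sharper bounds for uniformly stable algorithms. \emph{Proc. COLT}.
\item Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} 45, 615--646.
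\item Cao, J. and Leung, M. P. (2025). Neighborhood stability in double/debiased machine learning with dependent data. arXiv:2511.10995.
\item Chen, Q., Syrgkanis, V. and Austern, M. (2022). Debiased machine learning without sample-splitting for stable estimators. arXiv:2206.01825.
\item Chen, X., Linton, O. and Van Keilegom, I. (2003). Estimation of semiparametric models when the criterion function is not smooth. \emph{Econometrica} 71, 1591--1608.
\item Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics J.} 21, C1--C68.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. \emph{Ann. Probab.} 45, 2309--2352.
\item Chernozhukov, V., H\"ardle, W. K., Huang, C. and Wang, W. (2021). LASSO-driven inference in time and space. \emph{Ann. Statist.} 49, 1702--1735. arXiv:1806.05081.
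\item de la Pe\~na, V. and Gin\'e, E. (1999). \emph{Decoupling: From Dependence to Independence}. Springer.
\item Feldman, V. and Vondr\'ak, J. (2019). High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. \emph{Proc. COLT}.
\item Good, I. J. (1960). Generalizations to several variables of Lagrange's expansion, with applications to stochastic processes. \emph{Proc. Cambridge Philos. Soc.} 56, 367--380.
\item Javanmard, A. and Montanari, A. (2018). Debiasing the Lasso: optimal sample size for Gaussian designs. \emph{Ann. Statist.} 46, 2593--2622.
\item Luo, T. and Zhou, Z. (2026). Simultaneous inference for nonlinear time series, a sieve M-regression approach. arXiv:2605.02253.
\item Nguyen-Cung, T. and Nguyen, B. T. (2026). Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870.
\item Privault, N. (2012). Moments of Poisson stochastic integrals with random integrands. arXiv:1204.4854.
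\item Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. \emph{J. Theoret. Probab.} 22, 146--163.
\item Semenova, V., Goldman, M., Chernozhukov, V. and Taddy, M. (2023). Inference on heterogeneous treatment effects in high-dimensional dynamic panels under weak dependence. \emph{Quant. Econ.} 14, 471--510.
\item van de Geer, S., B\"uhlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Ann. Statist.} 42, 1166--1202.
\item Wu, W. B. (2005). Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci.} 102, 14150--14154.
\item Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B} 76, 217--242.
\item Zhang, D. and Wu, W. B. (2017). Gaussian approximation for high dimensional time series. \emph{Ann. Statist.} 45, 1895--1919.
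\end{list}}

\end{document}
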